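# Hadamard codes and the order of the coding transition in a noisy molecular channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A molecular code must assign diverse meanings to symbols that are easily misread, and it must pay for the specificity that this requires. Tlusty's model of this trade-off predicts that a code appears at a second-order transition, located by the second eigenvalue of the reading matrix. We determine when this prediction holds and which code appears. The symbols are long binary words whose letters are misread independently, and the need for diversity is strong in total but weak per pair of symbols. For $q$ equidistant meanings there is a threshold reading fidelity $\rho_c(q)$. Below it the transition is continuous and lies at the predicted point. Above it the transition is first order and comes earlier. For all sufficiently large $q$ we prove that $\rho_c(q)\ge 1/(3q-5)$, with equality if and only if a Hadamard matrix of order $q$ exists. For every Hadamard order $q\ge4$ and every fidelity below the threshold, each fittest code just past the transition reads exactly $q-1$ letters, however long the words are, and is a soft decoder of a Hadamard error-correcting code.

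## 1. Introduction

The symbols of a molecular code are usually words. A codon or a binding site is a string of letters, and the molecule that reads it errs letter by letter. An engineer who had to send $q$ messages through such a reader would fix a block length and choose $q$ well-separated codewords. Selection sees only the consequences of misreading, the benefit of a varied vocabulary and the price of specific binding. It is natural to ask how much of the engineer's design these forces can produce.

Tlusty [1] combined the three forces in a single fitness, simplifying his earlier rate-distortion models [2, 3]. He solved the case of two symbols and two meanings, which is a mean-field Ising magnet. For larger codes he located the instability of the non-coding state, and proposed that the code grows from the smoothest mode of the symbol graph. The interplay of fidelity and diversity has since been examined for the genetic code itself [4].

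A stability analysis leaves two questions open. First, a distant code may overtake the non-coding state while that state is still stable. This happens in the mean-field Potts magnet [5], and a first-order transition was suggested for a related coding model [6]. Similar bifurcation problems arise in soft clustering [7, 8]. Deciding whether a linear threshold is the true one requires a global argument, as it does for the Kesten–Stigum threshold on trees [9]. Second, the smoothest mode of sequence space is degenerate, since every letter provides one. Linear theory cannot say how many letters the code will read, or how it will use them.

Here we answer these questions for binary words and equidistant meanings, under the condition on diversity stated in Eq. 6. The transition is continuous only when the reader is very noisy, below a fidelity of about $1/(3q)$. In that regime, if a Hadamard matrix of order $q$ exists, the emerging code selects $q-1$ letters, ignores all the others, and gives the meanings codewords that are as far apart as possible. Error-correcting codes have been used to construct noise-stable partitions of sequence space [10]. In the present model, the block length and the codewords are both consequences of maximizing the fitness.

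The main tool is a lower bound on the cost of a code by the cost of independent 2-by-2 codes. It is a matrix refinement of Chang's inequality [11], in the entropic form given by Impagliazzo, Moore and Russell [12]. We first define the fitness and state the results. We then examine a triplet code, derive the general bound, and use it to find the emergent code and the exact threshold.

## 2. The fitness of a code on sequence space

The symbols are the $n=2^N$ words $x\in\{-1,1\}^N$. Each letter is flipped independently with probability $(1-\rho)/2$, where $0<\rho<1$ is the *fidelity*. The reading matrix is therefore $r_{xx'}=\prod_k(1+\rho x_kx'_k)/2$.

A code is a stochastic matrix $p_{x\alpha}$ from the words to $q\ge2$ meanings, with marginals $p_\alpha=n^{-1}\sum_xp_{x\alpha}$. Its error-load, diversity, cost and fitness are [1]

$$L=\sum r_{xx'}p_{x\alpha}p_{x'\beta}c_{\alpha\beta},\qquad D=\sum(1-\delta_{xx'})p_{x\alpha}p_{x'\beta}c_{\alpha\beta},$$

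$$C=\sum p_{x\alpha}\ln\frac{p_{x\alpha}}{p_\alpha},\qquad H=-L+w_DD-w_CC. \tag{1}$$

A code is *optimal* if it maximizes $H$ globally.

We call the distance matrix $c$ *admissible* if it is symmetric, has zero diagonal and equal row sums, and is negative definite on vectors of zero sum. The main example is that of *equidistant* meanings, $c_{\alpha\beta}=1-\delta_{\alpha\beta}$. Let $\lambda_c$ be the smallest eigenvalue of $c$. The criterion of [1] places the instability of the uniform code $p_{x\alpha}=1/q$ at the cost weight

$$w^*=2q^{-1}(\rho+w_D)|\lambda_c|. \tag{2}$$

Write $f_\alpha(x)=qp_{x\alpha}=1+\varphi_\alpha(x)$. We denote the uniform average over words by $\mathbb E$ and the uniform average over meanings by $\langle\cdot\rangle$, so that $\langle\varphi\rangle=0$ at every word. Expand $\varphi=\sum_J\hat\varphi_J\prod_{k\in J}x_k$ over sets $J$ of letters, and put

$$W_j=\sum_{|J|=j}\langle\hat\varphi_J^2\rangle,\qquad W=\sum_{j\ge1}W_j,\qquad W_{\ge2}=W-W_1 .$$

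The reading matrix multiplies the modes of level $|J|=j$ by $\rho^j$. Hence $H$ exceeds the fitness of the uniform code by $nw^*\Phi/2$, where

$$\Phi=\sum_{J\ne\emptyset}\kappa_{|J|}\langle\hat\varphi_J\Lambda\hat\varphi_J\rangle-A\langle\hat\varphi_\emptyset\Lambda\hat\varphi_\emptyset\rangle-2\tau I, \tag{3}$$

$$\kappa_j=\frac{\rho^j+w_D}{\rho+w_D},\qquad A=\frac{(n-1)w_D-1}{\rho+w_D},\qquad \tau=\frac{w_C}{w^*}. \tag{4}$$

Here $I=C/n$ is the mutual information between word and meaning. The operator $\Lambda=-c/|\lambda_c|$ acts on functions of $\alpha$ with zero average. It satisfies $0<\Lambda\le1$, and it equals 1 for equidistant meanings.

A code is *balanced* if all $p_\alpha=1/q$, that is, if $W_0=0$. Define the threshold fidelity by

$$\rho_c(q)=\max\Big\{\rho\in[0,1]:\ S_\rho:=\sum_{j\ge1}\rho^{j-1}W_j\le2I\ \text{ for all balanced codes of all lengths}\Big\}. \tag{5}$$

Diversity is summed over about $n^2$ pairs, so its total weight relative to the error-load is $nw_D$. We shall mostly take it to be strong in total but weak per pair:

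$$nw_D\ge1/\varepsilon,\qquad w_D\le\varepsilon. \tag{6}$$

For long words this is a very wide range of $w_D$.

**Theorem 1 (order of the transition).**

*(a) Let $\rho<\rho_c(q)$ and let $c$ be admissible. There is $\varepsilon=\varepsilon(q,\rho,c)>0$ such that the following holds under Eq. 6. For $w_C\ge w^*$ the uniform code is the only optimal code. For $w_C=(1-\delta)w^*$ with $0<\delta<\varepsilon$ it is not optimal, and every optimal code has $W+W_0=O(\delta)$, uniformly in $N$ and $w_D$.*

*(b) Let $\rho>\rho_c(q)$, let the meanings be equidistant, and let $(n-1)w_D>1$. For all large $N$, the uniform code ceases to be optimal at a cost weight larger than $w^*$. At that weight it coexists with an optimal code of positive cost.*

**Theorem 2 (the emergent code).** *Let $q\ge4$ be the order of a Hadamard matrix, let the meanings be equidistant, and let $\rho<\rho_c(q)$. There is $\varepsilon=\varepsilon(q,\rho)>0$ such that, under Eq. 6 and for $w_C=(1-\delta)w^*$ with $0<\delta<\varepsilon$, every optimal code depends on exactly $q-1$ letters. After these letters are renumbered,*

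$$qp_{x\alpha}=1+\psi\sum_{k=1}^{q-1}h_k(\alpha)x_k+o(\psi),\qquad \psi^2=(1+o(1))\frac{3(1-\kappa_2)}{1-(3q-5)\kappa_2}\,\delta, \tag{7}$$

*where $1,h_1,\dots,h_{q-1}$ are the columns of a Hadamard matrix. The errors are as $\delta\to0$, uniformly in $N$ and $w_D$.*

The $q$ codewords $(h_k(\alpha))_k$ differ pairwise in $q/2$ places, which attains the Plotkin bound [13]. By Eq. 7, the most likely meaning of a word belongs to one of its nearest codewords.

**Theorem 3 (the threshold).**

*(a) If a Hadamard matrix of order $q'$ exists and $2\le q'\le q$, then $\rho_c(q)\le1/(3q'-5)$.*

*(b) For every $q\ge2$, $\rho_c(q)\ge1/(3q+11\ln q)$.*

*(c) For all sufficiently large $q$, $\rho_c(q)\ge1/(3q-5)$, with equality if and only if a Hadamard matrix of order $q$ exists.*

Paley's construction [13] and the prime number theorem for progressions provide Hadamard orders $q'=(1-o(1))q$. Thus $3q\rho_c(q)\to1$ along all integers.

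We use three standard forms of the Bonami–Beckner inequality [14]. If $F^{(j)}$ is the level-$j$ part of a function $F$ of the word, then for $0\le\sigma\le1$ and $p\ge2$,

$$\sum_j\sigma^j\|F^{(j)}\|_2^2\le\|F\|_{1+\sigma}^2,\qquad \|F^{(1)}\|_p\le\sqrt p\,\|F^{(1)}\|_2,\qquad \|rF\|_6\le\|F\|_2\quad(\rho\le5^{-1/2}). \tag{8}$$

All such norms refer to uniform averages. The letter $K$ denotes constants that may change from line to line and never depend on $N$ or on the code.

## 3. A triplet code and the Landau expansion

As a first example, give four meanings the codewords $+++$, $+--$, $-+-$ and $--+$. Consider the code

$$f=1+\psi\sum_kh_kx_k+\beta\sum_{k<l}h_kh_lx_kx_l .$$

For $\beta$ of order $\psi^2$, the leading terms of $2I-S_\rho$ are $3(1-\rho)\beta^2-6\psi^2\beta+\frac72\psi^4$. Their minimum over $\beta$ is $(1-7\rho)\psi^4/(2(1-\rho))$. So the pair modes $x_kx_l$, although stable in themselves, reverse the sign of the quartic term at $\rho=1/7$.

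To treat a general code, we introduce the following quantities:

$$v_k=\hat\varphi_{\{k\}},\qquad T=\sum_kv_k^2,\qquad t=\langle T\rangle=W_1,\qquad u=(v_kv_l)_{k<l},\qquad g=\langle u\rangle .$$

Here $v_k$, $T$ and $u$ are functions of the meaning, and $|u|$, $|g|$ are Euclidean norms over pairs of letters. Let $\Gamma$ be the operator $\zeta\mapsto\sum_k\langle v_k\zeta\rangle v_k$ on the $(q-1)$-dimensional space of functions of $\alpha$ with zero average.

**Lemma 1.** *Fix $q$ and write $\varphi=\ell+\chi$, where $\ell=\sum_kv_kx_k$. Suppose that $\|\varphi\|_6=O(\sqrt\delta)$ and $\|\chi\|_2=O(\delta)$. Let $0\le\kappa<1$ and $\nu=1/(1-\kappa)$. Then, uniformly in $N$, we have $2I=t+O(\delta^2)$ and*

$$2I-t-\kappa W_{\ge2}+\langle T\hat\varphi_\emptyset\rangle\ge Q_\kappa+O(\delta^{9/4}), \tag{9}$$

*where*

$$Q_\kappa=\tfrac16\sum_k\langle v_k^4\rangle-(\nu-1)\langle|u|^2\rangle+\nu|g|^2 .$$

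*Equality holds in Eq. 9 when $\chi=\nu\sum_{k<l}(u-g)_{kl}x_kx_l$.*

*Proof.* On $[-1,q-1]$ we have
$$2(1+\varphi)\ln(1+\varphi)-2\varphi=\varphi^2-\varphi^3/3+\varphi^4/6+O(|\varphi|^5).$$
By Eq. 8, both $\|\ell\|_6$ and $\|\chi\|_6$ are $O(\sqrt\delta)$. Interpolation gives $\|\chi\|_3=O(\delta^{3/4})$. By Hölder's inequality, the averages of $\ell\chi^2$, $\chi^3$, $\varphi^4-\ell^4$ and $|\varphi|^5$ are all $O(\delta^{9/4})$.

Also $\mathbb E\ell^3=0$ and $\mathbb E\ell^4=\sum_kv_k^4+6|u|^2$, while the marginals contribute $-W_0+O(\delta^3)$ to $2I$. Let $\hat\varphi_{(2)}$ be the vector of level-2 coefficients, which has zero average. Then

$$2I=t+W_{\ge2}-\langle T\hat\varphi_\emptyset\rangle-2\langle(u-g)\cdot\hat\varphi_{(2)}\rangle+\tfrac16\sum_k\langle v_k^4\rangle+\langle|u|^2\rangle+O(\delta^{9/4}).$$

Completing the square in $\hat\varphi_{(2)}$ proves the claim. ∎

The quartic term has a combinatorial meaning. The matrix $\Gamma_{\alpha\beta}=\sum_kv_k(\alpha)v_k(\beta)$ has diagonal $T$ and zero row sums, and $\operatorname{tr}\Gamma^2=q^{-2}\sum\Gamma_{\alpha\beta}^2$. As in the Welch bound [15], it follows that

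$$\operatorname{tr}\Gamma^2-\frac{\langle T^2\rangle}{q-1}=q^{-2}\sum_{\alpha\ne\beta}\Big(\Gamma_{\alpha\beta}+\frac{T(\alpha)}{q-1}\Big)^2. \tag{10}$$

We define the *defect* as a sum of three non-negative terms,

$$Z=\sum_k\big(\langle v_k^4\rangle-\langle v_k^2\rangle^2\big)+\Big(\operatorname{tr}\Gamma^2-\frac{\langle T^2\rangle}{q-1}\Big)+|g|^2 .$$

Substitute $2|u|^2=T^2-\sum_kv_k^4$ and $\operatorname{tr}\Gamma^2=\sum_k\langle v_k^2\rangle^2+2|g|^2$ into $Q_\kappa$. The result is $B\langle T^2\rangle$, plus $\nu/2-1/3$ times the first two terms of $Z$, plus $\frac23|g|^2$. Hence

$$Q_\kappa\ge B\langle T^2\rangle+\frac Z6,\qquad B=\frac{1-(3q-5)\kappa}{6(q-1)(1-\kappa)}. \tag{11}$$

For Hadamard columns, $v_k=\psi h_k$ with $k<q$, we have $Z=0$ and $Q_\kappa=Bt^2$. The converse is stable, uniformly in the word length.

**Lemma 2.** *Fix $q$, and consider a sequence of codes of arbitrary lengths with $t>0$ and $Z=o(t^2)$. Put $\psi^2=t/(q-1)$. Then, eventually and after renumbering the letters, there is a Hadamard matrix with columns $1,h_1,\dots,h_{q-1}$ such that*

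$$\sum_{k<q}\langle(v_k-\psi h_k)^2\rangle+\sum_{k\ge q}\langle v_k^2\rangle=o(t).$$

*Proof.* Eq. 10 and the symmetry of $\Gamma_{\alpha\beta}$ give $T=t+o(t)$, and then $\Gamma=\psi^2+o(t)$. Thus $\sum_k\langle v_k^2\rangle^2=\psi^2t+o(t^2)$, so that

$$\sum_k\langle v_k^2\rangle\big(\|\Gamma\|-\langle v_k^2\rangle\big)=o(t^2).$$

All terms of this sum are non-negative. Hence the letters with $\langle v_k^2\rangle<\psi^2/2$ carry total weight $o(t)$, and each of the others has weight $\psi^2+o(t)$. There are therefore $q-1$ of the latter.

For these letters, the first term of $Z$ forces $v_k/\psi$ to approach a sign vector $h_k$. The averages $\langle h_k\rangle$ and $\langle h_kh_l\rangle$, $k\ne l$, tend to zero. They are multiples of $1/q$, so they eventually vanish. ∎

*Proof of Theorem 3(a).* Let $1/(3q'-5)<\rho<1$. Take $v_k=\psi h_k$ on $q'$ of the meanings and $v_k=0$ on the others, with $\psi$ small. Choose $\chi$ as in the equality case of Lemma 1, with $\kappa=\rho$. This code is balanced and has $g=0$, so $Q_\rho$ is $q'/q$ times its value for $q'$ meanings. That value is negative by Eq. 11, and hence $S_\rho>2I$. ∎

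*Proof of Theorem 1(b).* Take a balanced code with $S_\rho>2I$, and extend it to longer words by ignoring the extra letters. Since $\kappa_j\ge\rho^{j-1}$, it has $\Phi>0$ at some $\tau>1$.

Let $\tau_c>1$ be the supremum of the $\tau$ for which $\max\Phi>0$. It is finite, because Pinsker's inequality gives $W\le qI$. Near the uniform code,

$$\Phi=\sum_{j\ge1}(\kappa_j-\tau)W_j-AW_0+O(\|\varphi\|_\infty^3),$$

with $\kappa_j\le1$ and $A>0$. Optimal codes therefore stay away from the uniform code as $\tau\uparrow\tau_c$. Any limit of them is a non-uniform optimal code with $\Phi=0$. It has $I>0$, since a non-uniform code with $I=0$ has $\Phi=-AW_0<0$. ∎

## 4. A general bound on the cost and the continuous transition

To exclude a first-order transition we must control all codes, including those far from the uniform one. The cost of the 2-by-2 code of [1] with order parameter $\psi$ is $\Psi(\psi^2)=(1+\psi)\ln(1+\psi)+(1-\psi)\ln(1-\psi)$. Equivalently,

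$$\Psi(\gamma)=\sum_{j\ge1}\frac{\gamma^j}{j(2j-1)}=-\int_0^1\frac{\ln(1-s^2\gamma)}{s^2}\,ds. \tag{12}$$

In a balanced code, $f_\alpha\le q$ is the density of the word given the meaning $\alpha$. Denote the corresponding expectation by $\mathbb E_\alpha$. Reveal the letters one at a time, and put

$$b_k=\mathbb E_\alpha[x_k\mid x_1,\dots,x_{k-1}],\qquad R_k=\mathbb E_\alpha(b_k-v_k)^2,\qquad R=\sum_kR_k .$$

Then $\mathbb E_\alpha b_k=v_k$, and $R$ measures the dependence between letters for a given meaning. The chain rule for entropy gives

$$T+R\le\sum_k\mathbb E_\alpha\Psi(b_k^2)=2\,\mathbb E f_\alpha\ln f_\alpha\le2\ln q. \tag{13}$$

The middle expression averages over meanings to $2I$.

**Lemma 3.** *Every balanced code satisfies*

$$2I\ge\operatorname{tr}\Psi(\Gamma)+\tfrac23\langle R\rangle. \tag{14}$$

*Moreover, for every convex function $F$ on $[0,1]$,*

$$\operatorname{tr}F(\Gamma)\ge(q-1)\big\langle F\big(T/(q-1)\big)\big\rangle. \tag{15}$$

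In words, a code carries at least as much information as $q-1$ independent 2-by-2 codes whose squared order parameters are the eigenvalues of $\Gamma$.

*Proof.* Let $\Gamma_k$ be the part of $\Gamma$ due to the first $k$ letters, and let $Y_k=\langle\mathbb E_\alpha b_k^2\rangle=\langle v_k^2+R_k\rangle$. For a function $\zeta$ of the meaning with zero average, consider

$$\zeta(\alpha)-\sum_{l<k}\langle\zeta v_l\rangle x_l$$

under the joint law of word and meaning. Its second moment is $\langle\zeta(1-\Gamma_{k-1})\zeta\rangle$. In particular, taking all the letters shows that $\Gamma\le1$. The mean of its product with $b_k$ equals the mean of its product with $x_k$, which is $\langle\zeta v_k\rangle$. By the Cauchy–Schwarz inequality,

$$\langle\zeta v_k\rangle^2\le Y_k\langle\zeta(1-\Gamma_{k-1})\zeta\rangle .$$

For $0\le s<1$, choose $\zeta=(1-s^2\Gamma_{k-1})^{-1}v_k$ and put $\beta(s)=\langle\zeta v_k\rangle$. The last inequality yields $\beta(s)\le Y_k$. Now $\beta$ is a power series in $s^2$ with non-negative coefficients and constant term $\langle v_k^2\rangle$. Hence also $\beta(s)\le\langle v_k^2\rangle+s^2\langle R_k\rangle$.

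By Eq. 12 and the determinant formula for a rank-one update,

$$\operatorname{tr}\Psi(\Gamma_k)-\operatorname{tr}\Psi(\Gamma_{k-1})=-\int_0^1\frac{\ln(1-s^2\beta(s))}{s^2}\,ds .$$

Expand the logarithm. Apply the second bound on $\beta$ to the linear term, and the first bound to all the other terms. The integral is then at most

$$\langle v_k^2\rangle+\tfrac13\langle R_k\rangle+\Psi(Y_k)-Y_k=\Psi(Y_k)-\tfrac23\langle R_k\rangle .$$

Jensen's inequality gives $\sum_k\Psi(Y_k)\le2I$, so summing over $k$ proves Eq. 14.

For Eq. 15, use the unit vectors $e_\alpha=(q1_\alpha-1)/\sqrt{q-1}$. They satisfy $\langle e_\alpha\Gamma e_\alpha\rangle=T(\alpha)/(q-1)$, and the projections onto them average to $1/(q-1)$ times the identity. Apply Jensen's inequality to the spectral measure of $\Gamma$ at each $e_\alpha$. ∎

Next we bound the benefit drawn from the higher modes. Fix a meaning and drop its index. Let $f_k=f_{k-1}(1+b_kx_k)$ be the density of the first $k$ letters, and put

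$$\|F\|_{[i]}^2=\sum_{j\ge i}\rho^j\|F^{(j)}\|_2^2,\qquad S=\rho^{-1}\|f\|_{[1]}^2 .$$

Then $\langle S\rangle=S_\rho$, and

$$\|f_k\|_{[i+1]}^2=\|f_{k-1}\|_{[i+1]}^2+\rho\|f_{k-1}b_k\|_{[i]}^2. \tag{16}$$

Set $\sigma=1/(2\ln q)$. Since $f_k$ is a density bounded by $q$, Hölder's inequality gives
$$\|f_kF\|_{1+\sigma}^2\le\|f_k\|_{(1+\sigma)/(1-\sigma)}\,\mathbb Ef_kF^2\le q^{2\sigma}\,\mathbb Ef_kF^2 .$$
For $\rho\le\sigma$, Eq. 8 therefore yields

$$\|f_kF\|_{[i]}^2\le e\,(2\rho\ln q)^i\,\mathbb Ef_kF^2. \tag{17}$$

*Proof of Theorem 3(b).* Let $1/\rho=3q+11\ln q$, $\eta=4e\rho\ln q$ and $a=1/(3q)$, so that $\rho/(1-\eta)\le a$. Write $S_k=\rho^{-1}\|f_k\|_{[1]}^2$. Splitting $b_k$ into $v_k$ and $b_k-v_k$, and using Eq. 17, we find

$$\|f_{k-1}b_k\|_{[1]}^2\le\Big(|v_k|\sqrt{\rho S_{k-1}}+\sqrt{\eta R_k/2}\Big)^2\le av_k^2S_{k-1}+\tfrac12R_k .$$

Eq. 16 with $i=0$ now gives $1+aS_k\le(1+aS_{k-1})(1+av_k^2+aR_k/2)$. Together with Eq. 13, this implies

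$$S\le\frac{e^{a(T+R/2)}-1}{a}\le\frac{e^{aT}-1}{a}+\frac R2\,q^{2/(3q)}\le(q-1)\Psi\Big(\frac T{q-1}\Big)+\frac23R .$$

The last step uses $q^{2/(3q)}<4/3$ and compares the two power series term by term, by means of $2j-1\le3^{j-1}(j-1)!$. Averaging over meanings and applying Lemma 3 gives $S_\rho\le2I$. ∎

We also need a cruder bound without the noise. The same splitting of $b_k$ gives

$$\sum_{j\ge2}\|f^{(j)}\|_2^2=\sum_k\operatorname{Var}(f_{k-1}b_k)\le2T\operatorname{Var}f+2qR,$$

and $\operatorname{Var}f=\sum_k\|f_{k-1}b_k\|_2^2\le q(T+R)$. By Eq. 13 and Lemma 3, every balanced code therefore satisfies

$$W^2+W_{\ge2}\le K(t^2+\langle R\rangle)\le K(2I-t), \tag{18}$$

with constants that depend only on $q$.

*Proof of Theorem 1(a).* For a balanced code, $S_\rho-t\le(\rho/\rho_c)(S_{\rho_c}-t)\le(\rho/\rho_c)(2I-t)$. Also $\kappa_1=1$ and $\kappa_j\le\rho^{j-1}+w_D/\rho$. For small $\varepsilon$, Eq. 18 then gives

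$$\sum_{j\ge1}\kappa_jW_j-2I\le-(W^2+W_{\ge2})/K. \tag{19}$$

For an arbitrary code, let $\eta=1-1/\max_\alpha\mathbb Ef_\alpha\le\sqrt{qW_0}$. The code $1+(1-\eta)(f-\mathbb Ef)$ is balanced. It is obtained by replacing the meaning, with probability $\eta$, by a suitable independent one. Its information is thus at most $I$, and its weights are $(1-\eta)^2W_j$ for $j\ge1$.

Hence Eq. 19 holds for the original code with an extra term $K\eta W$ on the right. By the arithmetic-geometric mean inequality, this term is bounded by an arbitrarily small multiple of $W^2$ plus a multiple of $W_0$. Since $0<\Lambda\le1$, and $A$ is large when $\varepsilon$ is small, every code satisfies

$$\Phi\le2(1-\tau)I-(W^2+W_{\ge2}+W_0)/K .$$

This proves the claim for $\tau\ge1$.

For $\tau=1-\delta$, a small multiple of $x_1$ times a top eigenvector of $\Lambda$ has $\Phi>0$, so the uniform code is not optimal. Since $I\le W+W_0$, every optimal code has

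$$W=O(\delta),\qquad W_{\ge2}+W_0=O(\delta^2). \tag{20}$$

This completes the proof. ∎

## 5. The emergence of a Hadamard code

We now prove Theorem 2. By Theorem 3(a), $\rho<1/(3q-5)\le1/7$. Put $\kappa=\kappa_2$. We take $\varepsilon$ so small that the coefficient $B$ of Eq. 11 is bounded away from zero, $A\ge1+1/(4B)$, and $N\ge q-1$. Let $f$ be an optimal code.

**The self-consistency relation.** By Eq. 20 all marginals are positive. The infinite slope of the entropy at zero then makes every entry of $f$ positive. Stationarity of Eq. 3 gives

$$f=\frac{e^a}{\langle e^a\rangle},\qquad a=\mu+\frac{(r+w_D)(f-\mathbb Ef)}{\tau(\rho+w_D)}, \tag{21}$$

where $\mu$ depends only on the meaning and $\langle\mu\rangle=0$. The map $a\mapsto f$ has bounded first and second derivatives.

By Eq. 20 there is a word at which both $\varphi$ and $a-\mu$ are $O(\sqrt\delta)$. Hence $\mu=O(\sqrt\delta)$. Eq. 8 now gives

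$$\|\varphi\|_6\le K\|a\|_6\le K\sqrt\delta+Kw_D\|\varphi\|_6 .$$

For small $\varepsilon$ we obtain $\|\varphi\|_6=O(\sqrt\delta)$, so Lemma 1 applies.

**The leading letters.** Since $\hat\varphi_\emptyset$ has zero average, $\langle T\hat\varphi_\emptyset\rangle\le B(\langle T^2\rangle-t^2)+W_0/(4B)$. Eqs. 3, 9 and 11 therefore give

$$\Phi\le\delta t-Bt^2-Z/6-W_0+o(\delta^2).$$

The Hadamard trial code of Section 3, with $t=\delta/(2B)$, achieves $\delta^2/(4B)+o(\delta^2)$. The optimal code must do at least as well, so

$$t=(1+o(1))\frac{\delta}{2B},\qquad Z=o(\delta^2),\qquad W_0=o(\delta^2). \tag{22}$$

Lemma 2 now provides a Hadamard matrix such that $\|\varphi-\ell_0\|_2=o(\sqrt\delta)$, where $\ell_0=\psi\sum_{k<q}h_kx_k$ and $\psi^2=t/(q-1)$.

**The remaining letters.** We must show that the dependence on a letter $k\ge q$ is exactly zero. Let $d$ and $\xi$ be half the differences of $f$ and of $a$, respectively, between $x_k=1$ and $x_k=-1$. These are functions of the other letters and of the meaning. By Eq. 21,

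$$\tau\xi=\frac{\rho r+w_D}{\rho+w_D}\,d. \tag{23}$$

The operator on the right is positive definite. It equals 1 on constants and is at most $\kappa$ on functions of zero mean. We have $\|d\|_p\le K\|\xi\|_p$ for $p=2,6$, and $\|d\|_2^2\le\langle v_k^2\rangle+W_{\ge2}=o(\delta)$. For small $\varepsilon$, Eqs. 8 and 23 give

$$\|\xi\|_6\le K\|d\|_2=o(\sqrt\delta),\qquad \|\xi\|_6\le K\|\xi\|_2 .$$

Interpolate $a$ linearly in $x_k=s\in[-1,1]$, and let $1+\varphi_s$ be the corresponding value of $e^a/\langle e^a\rangle$. A bar will denote the average over $s$. Uniformly in $s$,

$$\|\varphi_s\|_6=O(\sqrt\delta),\qquad\|\varphi_s-\ell_0\|_2=o(\sqrt\delta),\qquad \mathbb E\,\overline{\varphi_s}=\hat\varphi_\emptyset+O(\|\xi\|_2^2)=o(\delta). \tag{24}$$

Differentiating in $s$, and using $\langle\xi\rangle=0$, we find

$$\langle\xi d\rangle=\langle\xi^2\rangle+\overline{\langle\varphi_s\xi^2\rangle-\langle\varphi_s\xi\rangle^2}.$$

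Suppose that $\xi\ne0$. Write $\zeta=\xi/\|\xi\|_2=\zeta_0+\zeta_1$, where $\zeta_0=\mathbb E\zeta$, and let $y=\|\zeta_1\|_2$. Combining the last identity with Eq. 23 gives

$$(\tau/\kappa-1)y^2-\delta\le\mathbb E\,\overline{\langle\varphi_s\zeta^2\rangle-\langle\varphi_s\zeta\rangle^2}. \tag{25}$$

By Eq. 24 and $\|\zeta\|_6\le K$, the right side is at most $K\sqrt\delta\,y+o(\delta)$. Hence $y=O(\sqrt\delta)$. It follows that $\|\zeta_1\|_3=O(\delta^{1/4})$ and $\langle\zeta_0^2\rangle=1-o(1)$. By Hölder's inequality, the right side of Eq. 25 then equals

$$2\,\mathbb E\langle\ell_0\zeta_0\zeta_1\rangle-\mathbb E\langle\ell_0\zeta_0\rangle^2+o(\delta).$$

The $h_k$ are sign vectors that form an orthonormal basis of the functions of zero average. Therefore
$$\mathbb E\langle\ell_0\zeta_0\rangle^2=\psi^2\langle\zeta_0^2\rangle,\qquad \|\ell_0\zeta_0\|_2^2=(q-1)\psi^2\langle\zeta_0^2\rangle .$$
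Since $\langle\zeta_1\rangle=0$, Eq. 25 implies

$$(1/\kappa-1)y^2-\delta\le2\sqrt{q-2}\,\psi y-\psi^2+o(\delta).$$

Optimizing over $y$ and using Eq. 22, we obtain

$$\delta\ge\frac{1-(q-1)\kappa}{1-\kappa}\,\psi^2+o(\delta)=\delta+\tfrac23\psi^2+o(\delta).$$

This is impossible for small $\delta$. Thus $\xi=0$, and the code ignores the letter $k$.

The code therefore depends only on the first $q-1$ letters, and it depends on each of them because $v_k\neq0$ there. On this fixed finite space the mean-square estimate for $\varphi-\ell_0$ holds pointwise, which is Eq. 7. ∎

## 6. The exact threshold fidelity

It remains to prove Theorem 3(c). Throughout this section $\rho=1/(3q-5)$ and $\nu=1/(1-\rho)$, so that $B=0$. The quartic term now vanishes on Hadamard codes, and we must control the sixth order. Until the last paragraph, the constants $K$ are absolute and $o(1)$ refers to $q\to\infty$, uniformly over balanced codes. We shall prove that

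$$2I-S_\rho\ge\min\big(Z/7,\ \operatorname{tr}\Gamma^2/12\big). \tag{26}$$

Fix a meaning. Eqs. 16 and 17, together with $\sum_{l<k}v_l^2v_k^2\le T^2/2$, give

$$\|f\|_{[2]}^2\le1.01\rho\big(\tfrac12\rho T^2+T\|f\|_{[2]}^2\big)+K\rho^2R\ln q .$$

Since $\rho T=o(1)$ by Eq. 13, it follows that

$$\rho(S-T)=\|f\|_{[2]}^2\le0.51\rho^2T^2+K\rho^2R\ln q. \tag{27}$$

In particular $S-T\le K\rho\ln^2q$. Lemma 3 gives $2I-t\ge\operatorname{tr}\Gamma^2/6$, so Eq. 26 holds whenever $\operatorname{tr}\Gamma^2\ge q^{-1/2}$. We may therefore assume that $\|\Gamma\|\le q^{-1/4}$ and $|g|\le q^{-1/4}$.

**Correlations between letters.** Let $m=(m_{lk})_{l<k}$ list the covariances of the letters under $\mathbb E_\alpha$, and let $y=|m|$. The level-2 coefficients of $f$ are $u+m$, so $\langle m\rangle=-g$. Put

$$\omega_k=\sum_{l<k}m_{lk}(x_l-v_l),\qquad P=\sum_k\mathbb E_\alpha(b_k-v_k-\omega_k)^2 .$$

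The covariance matrix of the letters has norm at most $1+\sqrt2y$. Hence $\sum_k\mathbb E_\alpha\omega_k^2\le(1+\sqrt2y)y^2$, while $\sum_k\mathbb E_\alpha(b_k-v_k)\omega_k=y^2$. These two facts give

$$y^2\le(1+\sqrt2y)R,\qquad P+y^2-\sqrt2y^3\le R\le2P+2(1+\sqrt2y)y^2. \tag{28}$$

**Modes of level three and higher.** By Eq. 16,

$$S-T=\rho|u+m|^2+X,\qquad X=\sum_k\|f_{k-1}b_k\|_{[2]}^2 .$$

Since $\omega_k$ has no modes above level one, Eq. 8 gives $\|f_{k-1}\omega_k\|_{[2]}\le(\rho/\sigma)\|(f_{k-1}-1)\omega_k\|_{1+\sigma}$. By Hölder's inequality, the last norm is at most

$$\|\sqrt{f_{k-1}}-1\|_2\ \|\sqrt{f_{k-1}}+1\|_p\ \|\omega_k\|_{1/\sigma},\qquad \frac1p=\frac1{1+\sigma}-\frac12-\sigma\ge\frac12-2\sigma .$$

The square of the first factor is at most $\mathbb Ef\ln f\le T+R$, because $\Psi(\gamma)\le2\gamma$. The second factor is at most $1+q^{2\sigma}=1+e$. By Eqs. 8 and 13, the square of the third is at most $K\ln q\sum_{l<k}m_{lk}^2$.

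Now split $b_k$ into $v_k$, $\omega_k$ and the remainder. Use Eq. 27 for the first part and Eq. 17 for the third. This yields

$$X\le0.52\rho^2T^3+K\rho^2\ln^3q\,\big[P+TR+(T+R)y^2\big]. \tag{29}$$

**An inequality for each meaning.** We claim that

$$R-(S-T)+2g\cdot m\ge-\rho|u|^2-\nu|\rho u-g|^2-0.55\rho^2T^3-o(1)|g|^2. \tag{30}$$

Eqs. 13 and 28 give $y\le K\ln q$, so both $S-T$ and $g\cdot m$ are $o(1)$. If $R\ge10^{-4}$, the left side is therefore positive, and the claim holds.

If $R<10^{-4}$, then $y<0.011$ and $R\le2P+3y^2$. The terms of Eq. 29 that contain $P$ are absorbed by the $P$ in the lower bound of Eq. 28. This leaves

$$R-X\ge y^2-2y^3-K\rho^2Ty^2\ln^3q-0.52\rho^2T^3 .$$

Let $z=|m-\nu(\rho u-g)|$. Then $|y-z|\le\rho T+2|g|=o(1)$, so $z<0.02$. Consequently

$$2y^3\le8z^3+32\rho^3T^3+256|g|^3,\qquad K\rho^2Ty^2\ln^3q\le o(1)\big(z^2+\rho^2T^3+|g|^2\big).$$

Hence $R-X\ge y^2-\frac12z^2-0.55\rho^2T^3-o(1)|g|^2$. Eq. 30 now follows from the identity

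$$y^2-\rho|u+m|^2+2g\cdot m=(1-\rho)z^2-\rho|u|^2-\nu|\rho u-g|^2 .$$

**Averaging over meanings.** Eqs. 12 and 13 and Jensen's inequality give

$$2I\ge t+\langle R\rangle+\tfrac16\sum_k\langle v_k^4\rangle+\tfrac1{15}\sum_k\langle v_k^2\rangle^3 .$$

Averaging Eq. 30, with $\langle u\rangle=g=-\langle m\rangle$, we obtain

$$2I-S_\rho\ge Q_\rho+\tfrac1{15}\sum_k\langle v_k^2\rangle^3-0.55\rho^2\langle T^3\rangle-o(1)|g|^2. \tag{31}$$

The Gram matrix $(\langle v_kv_l\rangle)$ has the same non-zero spectrum as $\Gamma$. Its spectral measure at letter $k$ has mean $\langle v_k^2\rangle$ and variance $\sum_{l\ne k}\langle v_kv_l\rangle^2$. For a probability measure on $[0,\|\Gamma\|]$, the third moment exceeds the cube of the mean by at most $3\|\Gamma\|$ times the variance. Together with Eq. 15, this gives

$$\sum_k\langle v_k^2\rangle^3\ge\operatorname{tr}\Gamma^3-6\|\Gamma\||g|^2\ge\frac{\langle T^3\rangle}{(q-1)^2}-o(1)|g|^2 .$$

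Since $1/(15(q-1)^2)=(0.6+o(1))\rho^2$, the net coefficient of $\langle T^3\rangle$ in Eq. 31 is positive. Finally, $Q_\rho\ge Z/6$ and $|g|^2\le Z$. This proves Eq. 26.

Thus $\rho_c(q)\ge1/(3q-5)$ for large $q$, and Theorem 3(a) gives equality when a Hadamard matrix of order $q$ exists.

Conversely, fix a large $q$ for which no such matrix exists, and let $K$ now depend on $q$. Lemma 2 implies that $Z\ge t^2/K$ for all codes, so $2I-S_\rho\ge t^2/K$ by Eq. 26. Eqs. 13 and 27 also give $2I-S_\rho\ge\langle R\rangle/2-Kt^2$. By Eq. 18, these two bounds imply $2I-S_\rho\ge W_{\ge2}/K$. For $\rho<\rho'\le1/2$ we have $S_{\rho'}-S_\rho\le(\rho'-\rho)W_{\ge2}$. The inequality in Eq. 5 therefore survives a small increase of the fidelity, and $\rho_c(q)>1/(3q-5)$. ∎

## 7. Discussion

The three terms of the defect $Z$ explain why a Hadamard code emerges. Each letter is used most cheaply when it splits the meanings into two equal halves. All directions in meaning space should be used equally. Different letters should carry uncorrelated splits. These three demands can be met together only by a Hadamard matrix. The gap $\frac23\psi^2$ found in Section 5 then makes every further letter unprofitable, so a finite word length arises without any explicit charge for length.

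The binary alphabet matters. Suppose that the alphabet has at least three letters, that each letter is kept with probability $\rho$ and otherwise redrawn uniformly, and that there are at least three equidistant meanings. Eq. 3 has the same form, with the decomposition into levels. Consider the one-letter code $f=1+\psi F(x_1)\zeta(\alpha)$, where $F$ and $\zeta$ have zero means and positive third moments. It has

$$W_1-2I=\tfrac13\psi^3\,\mathbb EF^3\langle\zeta^3\rangle+O(\psi^4)>0 .$$

This is the usual cubic term of the Potts magnet [5]. The proof of Theorem 1(b) then gives a first-order transition at every fidelity, provided that $(n-1)w_D>1$.

Even for binary letters, such as purine versus pyrimidine, continuous emergence requires a very poor reader. For twenty meanings, Theorem 3 gives $1/93\le\rho_c\le1/55$, which corresponds to a misreading probability above 49% per letter. A nineteen-letter Hadamard code emerges below this fidelity, and the code appears abruptly above it. The results therefore concern primitive, barely specific recognition, and they do not describe the present genetic code.

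We have treated global optima, and have not studied the dynamics that might reach them. The exact threshold is proved only beyond a value of $q$ that we have not computed. For small Hadamard orders, including the triplet code of Section 3, we have only the two bounds of Theorem 3(a) and 3(b).
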